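# One Pass of EM Is a Near-Optimal Meta-Learner for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with a Gaussian task distribution, the best transfer risk is understood once the task covariance is given. When it is not given, one can fit it by Expectation-Maximization (EM). Konobeev, Kuzborskij and Szepesvári asked for an analysis of this method, especially for low-rank covariances. We give one for online EM, which visits each task once. The designs are arbitrary, and the mean, the covariance and the noise level are all unknown. Over $n\ge d$ tasks in dimension $d$, each of effective dimension at most $s$, the cumulative gap to a learner that knows the environment is $\tilde O(s\sqrt{nd})$. We prove a matching lower bound. Thus about $d$ small tasks suffice, although the covariance has order $d^2$ entries. We then remove all assumptions on the shape of the task distribution. The same algorithm learns to predict with any shared $r$-dimensional representation from $\tilde O(r)$ examples per task and $\tilde O(rd)$ examples in total. It needs no isotropy, incoherence or task diversity, and the signal-to-noise ratio enters only through a logarithm.

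## 1 Introduction

Meta-learning tries to make a new task cheap by exploiting the tasks that came before it. In the model of Baxter (2000), tasks are drawn from an unknown *environment*, and a learner is judged by its *transfer risk*, the error it makes on a new task after seeing a few examples. *How many tasks does it take to predict as well as a learner who is told the environment? Does a practical algorithm get there?*

Consider linear regression where the task parameters have mean $\alpha$ and covariance $\Sigma$, and the noise has variance $\sigma^2$. Weighted biased regularization fits a task with data $(X,Y)$ by solving
$$\min_\theta\ \|Y-X\theta\|^2+\sigma^2\|\theta-\alpha\|^2_{\Sigma^{-1}} .$$
Konobeev et al. (2021) showed that in a Gaussian environment this rule, with $\alpha$ estimated, is optimal up to a constant for every design. Their theorem takes $\Sigma$ and $\sigma^2$ as known. This leaves out representation learning, where $\Sigma$ has small rank $r$ and the difficulty is to find its range. For that case they proposed EM, saw it approach their lower bound in experiments, and left its analysis open.

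The usual tools for EM do not settle the question. Balakrishnan et al. (2017) need a start near the truth. Kunstner et al. (2021) bound the time needed to become nearly stationary. Even the global maximum of the likelihood is of no help, since it is infinite for generic inputs with fewer than $d$ examples per task. To see this, let $\alpha$ interpolate one example, let $\Sigma$ project orthogonally to its input, and send $\sigma\to0$.

Other estimators are better understood. Du et al. (2021) and Tripuraneni et al. (2021) studied $n$ tasks of size $m$ that share an $r$-dimensional representation. Here the target rate is $\sigma^2(r/m+rd/(nm))$. Sharper rates and faster methods are due to Thekumparampil et al. (2021), Niu et al. (2024), Ding et al. (2026) and Cai et al. (2026), while Jin et al. (2024) estimate a general $\Sigma$. To our knowledge, all such guarantees place distributional assumptions on the inputs, and the low-rank guarantees for efficient methods depend on task diversity. Convex relaxations avoid these assumptions (Denevi et al., 2018; Bullins et al., 2019), but their errors grow polynomially with the size of the parameters, even without noise. For uniformly sampled coordinates, Kelner et al. (2023) recover most of an arbitrary low-rank matrix. None of these results combines arbitrary designs with a mild dependence on the signal-to-noise ratio.

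**Our contributions.** We analyze online EM (Cappé & Moulines, 2009). It has the E-step of Konobeev et al., and its M-step uses a running average in place of an average over all tasks.

First, we show that it approaches the risk of the known-environment oracle from any initialization and for every sequence of designs (Theorem 4.2). The environment enters through the effective dimensions of the tasks. Only a fourth-moment condition is needed, and $\Sigma$ may be singular. Second, we show that the rate is optimal among all learners up to a logarithmic factor (Theorem 4.1). Third, we drop the moment condition and show that the algorithm solves representation learning for arbitrary task distributions and arbitrary inputs (Theorem 5.1).

All upper bounds come from one deterministic inequality for a log-determinant potential. Tracking a divergence along the iterates of EM goes back to Csiszár & Tusnády (1984) for convex models, and Kunstner et al. view EM as mirror descent. Log-determinant potentials are familiar in online convex optimization (Davis et al., 2007; Christiano, 2014). Our problem is not convex, and the proof does not follow the likelihood.

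## 2 Setup

Task $t=1,\dots,n$ has a fixed design $X_t\in\mathbb R^{m_t\times d}$ with rows $x_{t,j}^\top$, where $1\le m_t\le m$. Its labels are
$$Y_t=X_t\theta_t+\varepsilon_t .$$
The $\theta_t$ are i.i.d. with mean $\alpha$ and covariance $\Sigma\succeq0$. The noise entries are i.i.d., centered, of variance $\sigma^2>0$, and independent of the parameters. Random designs that are independent of the parameters and the noise are covered by conditioning.

Until Section 5 we assume that $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$ for every affine function $Z$ of $(\theta_t,\varepsilon_t)$. The Gaussian model has $\kappa=3$. By Cauchy–Schwarz, if $p$ and $q$ are sums of squares of affine functions, then
$$\mathbb E[pq]\le\kappa\,\mathbb Ep\,\mathbb Eq. \tag{1}$$

Each example serves in turn as the test point. The prediction $\hat Y_{t,j}$ may use the designs, the earlier tasks and the other labels of task $t$. Its transfer risk is
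$$\mathcal L_{t,j}=\mathbb E\big[(Y_{t,j}-\hat Y_{t,j})^2\mid Y_1,\dots,Y_{t-1}\big].$$
Let $C_t^*=X_t\Sigma X_t^\top+\sigma^2I$. Weighted biased regularization with the true environment has risk
$$\mathcal L^*_{t,j}=1/[(C^*_t)^{-1}]_{jj}.$$
This is the term $x^\top\mathcal Tx+\sigma^2$ in the lower bound of Konobeev et al. No predictor that is affine in the labels of task $t$ does better. In the Gaussian model no predictor at all does better.

An input may point in a direction never seen before, and then any learner can make a large error. We therefore normalize:
$$\ell_{t,j}=1-\sigma^2/\mathcal L_{t,j},\qquad \ell^*_{t,j}=1-\sigma^2/\mathcal L^*_{t,j}.$$
Thus $\ell$ is within a factor two of $\min\{1,(\mathcal L-\sigma^2)/\sigma^2\}$. The oracle's total on task $t$ is the *effective dimension*
$$s_t=\sum_j\ell^*_{t,j}=m_t-\sigma^2\operatorname{tr}\big[(C_t^*)^{-1}\big]\le\min\{m_t,\operatorname{rank}\Sigma\}.$$
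We write $\lesssim$ for an inequality up to a universal constant.

## 3 Online EM and Its Potential

### 3.1 The Algorithm

The inputs are a step size $\eta\in(0,1/2]$, initial values $\hat\alpha_1$ and $\hat\Sigma_1\succ0$, and an interval $[v_{\min},v_{\max}]\subset(0,\infty)$ for the noise variance. Set $v_1=v_{\max}$. On task $t$ the algorithm performs two steps.

*E-step:*
$$T_t=\big(\hat\Sigma_t^{-1}+X_t^\top X_t/v_t\big)^{-1},\qquad \mu_t=T_t\big(\hat\Sigma_t^{-1}\hat\alpha_t+X_t^\top Y_t/v_t\big).$$

*M-step:*
$$\begin{aligned}
\hat\alpha_{t+1}&=(1-\eta)\hat\alpha_t+\eta\mu_t,\\
\hat\Sigma_{t+1}&=(1-\eta)\hat\Sigma_t+\eta T_t+\eta(1-\eta)(\mu_t-\hat\alpha_t)(\mu_t-\hat\alpha_t)^\top,\\
v_{t+1}&=\operatorname{clip}_{[v_{\min},v_{\max}]}\Big(v_t+\tfrac{\eta}{m}\big(\|Y_t-X_t\mu_t\|^2+\operatorname{tr}(X_tT_tX_t^\top)-m_tv_t\big)\Big).
\end{aligned}$$

The prediction is $\hat Y_{t,j}=x_{t,j}^\top\mu$, where $\mu$ is given by the E-step with example $j$ left out. This is weighted biased regularization with the current estimates. An update takes $O(md^2+m^3)$ operations.

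### 3.2 A One-Step Inequality

Fix a task and drop the index $t$. We treat the mean and the covariance together by adding a constant coordinate:
$$S=\begin{pmatrix}\hat\Sigma+\hat\alpha\hat\alpha^\top&\hat\alpha\\ \hat\alpha^\top&1\end{pmatrix},\quad
\bar X=\begin{pmatrix}X&0\\0&1\end{pmatrix},\quad
\bar Y=\begin{pmatrix}Y\\1\end{pmatrix},\quad
J=\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$
Note that $\det S=\det\hat\Sigma$. Under the current estimates, $\bar Y$ has second moment $K=\bar XS\bar X^\top+vJ\succ0$. Put
$$z=K^{-1/2}\bar Y,\quad N=vK^{-1/2}JK^{-1/2},\quad A=I-N,\quad B=(I-\eta A)^{-1},\quad q=\eta z^\top ABz .$$
Then $0\preceq A\preceq I$. For a matrix $L$ with $d+1$ rows, define
$$\Psi(S)=\operatorname{tr}(S^{-1}LL^\top)+\log\det S,\qquad V=K^{-1/2}\bar XL .$$

**Lemma 3.1.** *Let $S_+$ be the value of $S$ after the update. For every $L$, every label vector $Y$ and every vector $\xi$,*
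$$\frac{\Psi(S_+)-\Psi(S)}\eta\le\operatorname{tr}(V^\top BV)-2\xi^\top V^\top Bz+(1+q)\|\xi\|^2-\operatorname{tr}A+\frac{\log(1+q)}\eta. \tag{2}$$
*Moreover, for all $t\le n+1$,*
$$\log\det\hat\Sigma_1-\log\det\hat\Sigma_t\le\Gamma_0:=\log\det\Big(I+v_{\min}^{-1}\hat\Sigma_1\sum_{i=1}^nX_i^\top X_i\Big). \tag{3}$$

*Proof.* See Appendix A. ∎

## 4 Problem-Dependent Bounds

We begin with the price that any learner pays for not knowing $\Sigma$.

**Theorem 4.1.** *Let $2\le s\le m$ and $d\le n\le d^3/(4s^2)$. There are designs with unit-norm inputs such that, for every learner, some Gaussian environment with $\alpha=0$, $\sigma^2=1$, $\operatorname{tr}\Sigma\le d$ and $\max_ts_t\le s$ gives*
$$\sum_{t,j}\mathbb E[\ell_{t,j}-\ell^*_{t,j}]\gtrsim s\sqrt{nd}.$$

*Proof.* See Appendix B. ∎

**Theorem 4.2.** *Let $\sigma^2\in[v_{\min},v_{\max}]$ and $\eta\le1/(500\kappa(1+\max_ts_t))$. Put*
$$\Gamma=\mathbb E\|\theta_1-\hat\alpha_1\|^2_{\hat\Sigma_1^{-1}}+\Gamma_0+m\log\frac{v_{\max}}{v_{\min}},\qquad
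\mathcal B=\frac{2\Gamma}\eta+500\kappa^2\eta\sum_{t=1}^n(1+s_t)^2 .$$
*For every sequence of designs, online EM satisfies*
$$\sum_{t,j}\mathbb E[\ell_{t,j}-\ell^*_{t,j}]\le\mathcal B, \tag{4}$$
$$\sum_t\mathbb E\max_j\Big(1-\frac{\mathcal L^*_{t,j}}{\mathcal L_{t,j}}\Big)\le\mathcal B. \tag{5}$$
*If $v_{\min}=v_{\max}=\sigma^2$, then also*
$$\sum_t\mathbb E\|X_t(\mu_t-\theta_t)\|^2\le\sigma^2\Big(\sum_ts_t+\mathcal B\Big). \tag{6}$$

*Proof.* The idea is given in Section 4.2 and the full proof in Appendix C. ∎

Every term in (4) and (5) is nonnegative. Bound (5) compares with the oracle multiplicatively at all test points of a task, however large $\mathcal L^*/\sigma^2$ is. Bound (6) concerns the ordinary fixed-design risk with no normalization, for which the oracle's value is exactly $\sigma^2\sum_ts_t$.

### 4.1 Interpretation of the Results

Suppose that $\|x_{t,j}\|\le1$, $\mathbb E\|\theta_1\|^2\le b^2$ and $m\le d$. The last condition can be dropped if $\sigma^2$ is known. Start from $\hat\alpha_1=0$ and $\hat\Sigma_1=b^2I$. Then $\Gamma\le2d\Lambda$, where
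$$\Lambda=\log\big(e+nmb^2/v_{\min}\big)+\log(v_{\max}/v_{\min}).$$
Very loose guesses for $b$ and for the noise interval are therefore enough. Substituting into Theorem 4.2 gives the following.

**Corollary 4.3.** *Let $s\ge\max\{1,\max_ts_t\}$ and $\eta=\min\{1,\sqrt{d\Lambda/n}\}/(1000\kappa s)$. Then*
$$\mathcal B\lesssim\kappa s\big(\sqrt{nd\Lambda}+d\Lambda\big).$$

This matches Theorem 4.1 up to the logarithm. If the tasks have effective dimension about $s$, the oracle's own total is about $ns$. Online EM is then within a factor $1+O(\kappa\sqrt{d\Lambda/n})$ of the oracle for all $n\ge d\Lambda$, whatever the rank or conditioning of $\Sigma$. The choice $s=m$ is always allowed.

**Corollary 4.4.** *Let $\operatorname{rank}\Sigma\le r$ and take $s=r\ge1$ above. Let each task have $m$ inputs, drawn i.i.d. from an arbitrary distribution on the unit ball. Apply the estimates from a uniformly random round to a new task with $m-1$ examples. At a new input,*
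$$\mathbb E\ell\lesssim\kappa\Big(\frac rm+\frac{rd\Lambda}{nm}\Big).$$

*Proof.* Given the estimates of round $t$, the new task has the law of task $t$, and its examples are exchangeable. So $\mathbb E\ell$ is the average of the $\mathbb E\ell_{t,j}$. Now use (4), $s_t\le r$ and $\sqrt{nd\Lambda}\le n+d\Lambda$. ∎

This is the target rate of representation learning. The nonzero eigenvalues of $\Sigma$ may be arbitrarily small, and the shape of the input distribution plays no role.

### 4.2 Proof Sketch

Let $LL^\top$ be the true second moment of $(\theta,1)$, and let $R=\mathbb E[zz^\top]$. The estimates fit the current design exactly when $R=I$. Suppose that $v=\sigma^2$, so that $VV^\top-A=R-I$. Taking $\xi=V^\top z$ and letting $\eta\to0$, the right side of (2) has expectation
$$\operatorname{tr}\big((VV^\top-A)(I-R)\big)=-\|R-I\|_F^2 .$$
The potential thus falls whenever the estimates fit badly, however far they are from the truth. By (3) it cannot fall far.

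For $\eta>0$ the obstacle is the term $q\|\xi\|^2$, because $R$ can be as large as the signal-to-noise ratio. We truncate $\xi$ spectrally so that $\mathbb E\|\xi\|^2\le4(1+s_t)$. The concavity of $\log(1+q)$ then absorbs this term at a cost of order $\eta\kappa^2(1+s_t)^2$. This is why the true effective dimension appears, although $\hat\Sigma_t$ always has full rank.

## 5 Learning with Arbitrary Task Distributions

The fourth-moment condition fails to be useful when some direction occurs in only a few tasks, or when tasks have very different scales. We now drop it. Assume only that the $\theta_t$ are i.i.d. with $\mathbb E\|\theta_t\|^2\le b^2$. The noise entries are centered, independent of each other and of the parameters, and have variance at most $v$. Zero noise is allowed. Each task has $m$ arbitrary inputs in the unit ball.

**Theorem 5.1.** *Let $1\le r\le d$ and $\delta\in(0,1]$. Run online EM with $\hat\alpha_1=0$, $\hat\Sigma_1=b^2I$, $v_{\min}=v_{\max}=v>0$ and $\eta=\delta/(128(r+1))$. For every orthogonal projection $P$ of rank $r$ there is a set $\mathcal G$ with $\mathbb P(\theta_1\in\mathcal G)\ge1-\delta$ such that*
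$$\frac1{nm}\sum_{t,j}\mathbb E\Big[\min\Big\{1,\frac{(\hat Y_{t,j}-\theta_t^\top x_{t,j})^2}v\Big\}\mathbb I\{\theta_t\in\mathcal G\}\Big]\lesssim\frac{r\Lambda}m+\frac{rd\Lambda}{\delta nm}+\frac{\mathcal A_P}v .$$
*Here $\Lambda=\log(e+nmb^2/v)$ and $\mathcal A_P=\frac1{nm}\sum_t\mathbb E\|X_t(I-P)\theta_t\|^2$.*

*Proof.* See Appendix D. ∎

Suppose that the parameters lie in an unknown subspace of dimension $r$, so that $\mathcal A_P=0$. With $\delta=0.01$ we get the target rate, up to the factor $\Lambda$, on 99% of the tasks. Counting the remaining tasks as errors and optimizing $\delta$ gives the bound $r\Lambda/m+\sqrt{rd\Lambda/(nm)}$ over all tasks.

Without noise, $v$ is a free precision parameter. Then $O(r\Lambda)$ examples per task and $O(rd\Lambda)$ examples in total suffice to predict, in expectation, 99% of the labels to within $\sqrt v$. Up to the factor $\Lambda$, these are the numbers of parameters in one task and in the representation.

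## 6 Conclusions

One pass of EM replaces knowledge of the environment at nearly the smallest possible cost, for every design. The Gaussian model is needed only to derive the algorithm, which then learns shared representations for arbitrary task distributions.

The results have three limits. They concern online EM; the version that reuses every task in each iteration remains open at this generality. The step size is tuned with an upper bound on the effective dimension or the rank. Finally, the parameter of a task must be independent of its design.

## A Derivation of the One-Step Inequality

We first record some standard identities. Let $C=X\hat\Sigma X^\top+vI$ and $g=C^{-1}(Y-X\hat\alpha)$. By block inversion, the upper left block of $K^{-1}$ is $C^{-1}$, and the first $m_t$ entries of $K^{-1}\bar Y$ are $g$. Gaussian conditioning gives
$$Y-X\mu=vg,\qquad XTX^\top=v(I-vC^{-1}),\qquad Y_j-\hat Y_j=g_j/(C^{-1})_{jj}. \tag{7}$$
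We will also use
$$\log(1+y)\le(1-x)y+x^2\qquad(y\ge0,\ 0\le x\le\tfrac12). \tag{8}$$
Indeed, the maximum of $\log(1+y)-(1-x)y$ over $y$ is $-x-\log(1-x)\le x^2$.

*Proof of Lemma 3.1.* Take an auxiliary vector $\omega\sim\mathcal N(0,S)$, and condition on $\bar X\omega+\mathcal N(0,vJ)$ being equal to $\bar Y$. The last observation fixes $\omega_{d+1}=1$ and leaves the law $\mathcal N(\hat\alpha,\hat\Sigma)$ on the other coordinates. The remaining observations turn this law into $\mathcal N(\mu,T)$. So the M-step sets $S_+$ to $(1-\eta)S$ plus $\eta$ times the conditional second moment of $\omega$. With $U=S^{1/2}\bar X^\top K^{-1/2}$, the Gaussian conditioning formula gives
$$S_+=S^{1/2}\big(I-\eta UU^\top+\eta Uzz^\top U^\top\big)S^{1/2}.$$
We have $U^\top U=A$, $(I-\eta UU^\top)^{-1}=I+\eta UBU^\top$ and $(I-\eta UU^\top)^{-1}U=UB$. Hence the middle factor has determinant $(1+q)\det(I-\eta A)$. By Sherman–Morrison its inverse is
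$$I+\eta UBU^\top-\frac{\eta\,UBzz^\top BU^\top}{1+q}.$$
Since $U^\top S^{-1/2}L=V$,
$$\Psi(S_+)-\Psi(S)=\eta\operatorname{tr}(V^\top BV)-\frac{\eta\|V^\top Bz\|^2}{1+q}+\log\det(I-\eta A)+\log(1+q).$$
Now (2) follows from $\log\det(I-\eta A)\le-\eta\operatorname{tr}A$ and $\|y\|^2/(1+q)\ge2\xi^\top y-(1+q)\|\xi\|^2$.

Finally, $\hat\Sigma_+\succeq(1-\eta)\hat\Sigma+\eta T$. Operator convexity of the inverse gives $\hat\Sigma_+^{-1}\preceq\hat\Sigma^{-1}+\eta X^\top X/v$. Summing over tasks proves (3). ∎

## B Proof of the Lower Bound

We use Assouad's method.

**Designs.** Let $k=\lfloor s/2\rfloor$, $h=\lceil\sqrt{n/d}\rceil$ and $p=kh$. The assumptions give $2p\le d$. Form $\lfloor d/(2p)\rfloor\ge d/(4p)$ disjoint blocks of $2p$ coordinates. Split each block into $h$ left groups and $h$ right groups of size $k$. A design consists of the coordinate vectors of one left group and one right group of the same block, so $s_t\le2k\le s$. There are at least $dh/(4k)$ such designs, and the tasks cycle through them. Each design is used at most $1+4kn/(dh)\le5p$ times.

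**Environments.** There is a universal $c_0>2$ such that at least half of all $p\times p$ sign matrices have operator norm at most $(c_0-2)\sqrt p$ (Vershynin, 2018, Theorem 4.4.5). Let $\mathcal W$ be the set of sign matrices of norm at most $c_0\sqrt p$, and let $\epsilon=\min\{1/c_0,1/7\}$. Independently for each block, draw $W$ uniformly from $\mathcal W$ and give the block the covariance
$$\begin{pmatrix}I&\epsilon W/\sqrt p\\ \epsilon W^\top/\sqrt p&I\end{pmatrix}\succeq0 .$$
All other entries of $\Sigma$ are zero.

**Reduction to guessing signs.** Fix a task and a left example $j$, and condition on the environment and the past. The $k$ right labels $Y_i$ are orthogonal and have variance $2$. The residual of the Bayes predictor is orthogonal to them. With $\hat w_i=\mathbb E[\hat Y_jY_i]$, Bessel's inequality gives
$$\mathcal L_j-\mathcal L_j^*\ge\frac12\sum_i\Big(\hat w_i-\frac{\epsilon W_{ji}}{\sqrt p}\Big)^2\ge\frac{\epsilon^2}{2p}\,\#\{i:\hat w_iW_{ji}\le0\}=:\Delta .$$
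(If $\hat Y_j$ is not square integrable, set $\hat w_i=0$.) Since $\Delta\le1$ and $\mathcal L^*_j\le2$, we get $\ell_j-\ell^*_j\ge\Delta/6$. The law of the labels other than $Y_j$ does not involve row $j$ of $W$. So $\hat w_i$ depends on that row only through the past data.

**Each sign is hard to guess.** Flipping $W_{ji}$ changes the norm of $W$ by at most $2$. So with probability at least $1/2$ the flipped matrix also lies in $\mathcal W$, and the two are equally likely. For label covariances $C,C'\succeq I$, the sum of the two Gaussian KL divergences is
$$\tfrac12\operatorname{tr}\big(C'^{-1}(C-C')C^{-1}(C-C')\big)\le\tfrac12\|C-C'\|_F^2 .$$
The flip affects at most $5p$ tasks, each by at most $4\epsilon^2/p$. The total divergence is at most $20\epsilon^2\le1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Hence $\mathbb P(\hat w_iW_{ji}\le0)\ge1/8$.

Now sum over $i$ and over the $k$ left examples. The right examples contribute nonnegative terms. Each task therefore contributes at least $\epsilon^2k^2/(96p)\gtrsim s\sqrt{d/n}$ on average over the environments, and some environment attains the average of the total. ∎

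## C Proof of the Upper Bounds

Let $LL^\top$ be the second moment of $(\theta,1)$. Fix a task and condition on the past. The matrix $K_*=\mathbb E[\bar Y\bar Y^\top]$ has the same form as $K$, with the true parameters. With $\rho=\sigma^2/v$,
$$R=\mathbb E[zz^\top]=K^{-1/2}K_*K^{-1/2}=VV^\top+\rho N\succ0 .$$
Let $(\lambda_k,e_k)$ be the eigenpairs of $R$. Put $a_k=\|V^\top e_k\|^2/\lambda_k$ and $a_k'=1-a_k=\rho\,e_k^\top Ne_k/\lambda_k$. Both lie in $[0,1]$. Write
$$s=1+s_t,\qquad m'=m_t-s_t,\qquad p=z^\top Nz=v\|g\|^2,\qquad \tau=\operatorname{tr}N=v\operatorname{tr}C^{-1}\in(0,m].$$
Since $\operatorname{tr}(\rho NR^{-1})=\sigma^2\operatorname{tr}(JK_*^{-1})=m'$, we have
$$\sum_k a_k=s,\qquad\sum_k a_k'=m',\qquad\sum_k a_k'\lambda_k=\rho\tau,\qquad\sum_k a_k'\lambda_k^2=\rho\,\mathbb Ep .$$
Define
$$F=\sum_k a_k'(\lambda_k-1)^2=\rho\,\mathbb Ep-2\rho\tau+m',$$
$$G_1=\sum_k a_k\min\{1,(\lambda_k-1)^2\},\qquad G_2=\min\{F,m'\}.$$

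### C.1 The Risks

Let $g^*=(C^*)^{-1}(Y-X\alpha)$. Then $\mathbb E(g_j^*)^2=1/\mathcal L^*_j$ and $\mathbb E[g_jg^*_j]=(C^{-1})_{jj}$. By (7),
$$\frac1{\mathcal L_j^*}-\frac1{\mathcal L_j}=\min_{c\in\mathbb R}\mathbb E(cg_j-g^*_j)^2\le\mathbb E(g_j-g_j^*)^2=u_j^\top R^{-1}(R-I)^2u_j .$$
Here $u_j$ is the $j$th column of $K^{-1/2}$, and we used $g_j-g_j^*=u_j^\top(I-R^{-1})z$.

We have $\sigma^2\sum_{j\le m_t}u_ju_j^\top=\rho N$ and $\sum_j\sigma^2/\mathcal L_j^*=m'$. Therefore
$$\sum_j(\ell_j-\ell_j^*)\le G_2. \tag{9}$$
Also $u_j^\top R^{-1}u_j=1/\mathcal L^*_j$, so
$$\max_j\Big(1-\frac{\mathcal L_j^*}{\mathcal L_j}\Big)\le\min\Big\{1,\max_k(\lambda_k-1)^2\Big\}\le\sum_k\min\{1,(\lambda_k-1)^2\}\le G_1+G_2. \tag{10}$$
Finally, let $\varepsilon'=\varepsilon/\sigma$. From $\|\sigma g\|^2=\rho p$ and $\mathbb E[\sigma g^\top\varepsilon']=\rho\tau$ we get
$$\Delta:=\mathbb E\|\sigma g-\varepsilon'\|^2=F+s_t. \tag{11}$$

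### C.2 The Step for the Mean and Covariance

Apply (2) with $\xi=V^\top\phi(R)R^{-1}z$, where $\phi(\lambda)=\min\{\lambda,2\}$. Then $\mathbb E\|\xi\|^2=\sum_ka_k\phi(\lambda_k)^2\le4s$. Since $\|B-I\|\le2\eta$ and $\|I-2\phi(R)\|\le3$, the first two terms of (2) have expectation
$$\operatorname{tr}\big(V^\top B(I-2\phi(R))V\big)\le\sum_ka_k\lambda_k\big(1-2\phi(\lambda_k)+6\eta\big).$$
By (1), $\mathbb E[q\|\xi\|^2]\le4\kappa s\,\mathbb Eq$. Use Jensen's inequality, then (8) with $x=\eta(4\kappa s+1)$, then $(1-\eta)AB\preceq A$. This gives
$$\mathbb E\Big[q\|\xi\|^2+\frac{\log(1+q)}\eta\Big]\le\frac{1-\eta}\eta\,\mathbb Eq+25\eta\kappa^2s^2\le\operatorname{tr}(AR)+25\eta\kappa^2s^2 .$$
Next, $\lambda(1-2\phi(\lambda))+\phi(\lambda)^2=1-\lambda-H(\lambda)$, where $H(\lambda)=(\lambda-1)^2$ for $\lambda\le2$ and $H(\lambda)=2\lambda-3$ otherwise. This function satisfies $H(\lambda)\ge\min\{1,(\lambda-1)^2\}$ and $6\eta\lambda\le12\eta+H(\lambda)/2$. Moreover,
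$$\operatorname{tr}(AR)-\operatorname{tr}A=\sum_k(\lambda_k-1)-(\mathbb Ep-\tau).$$
Collecting the terms,
$$\frac{\mathbb E\Psi(S_+)-\Psi(S)}\eta\le\rho\tau-m'-(\mathbb Ep-\tau)-\frac{G_1}2+37\eta\kappa^2s^2. \tag{12}$$

### C.3 The Step for the Noise Variance

Let $\psi(v)=m(\sigma^2/v+\log v)$ and $\gamma=\eta/m$, so that $\gamma\tau\le\eta$. By (7), the update before clipping is $v(1+\gamma(p-\tau))$. Clipping moves it towards $\sigma^2$ and does not increase $\psi$. Hence
$$\frac{\psi(v_+)-\psi(v)}\eta\le(p-\tau)-\rho f,\qquad f=\frac{p-\tau}{1+\gamma(p-\tau)}. \tag{13}$$
We claim that
$$\rho\tau-m'-\rho\,\mathbb Ef\le-\frac{G_2}2+204\kappa\eta s. \tag{14}$$

**Case $\mathbb Ep\ge4\tau$.** We have $f\ge p/(1+\gamma p)-2\tau$. By Cauchy–Schwarz and (1),
$$\mathbb E\frac p{1+\gamma p}\ge\frac{\mathbb Ep}{1+\gamma\kappa\,\mathbb Ep}\ge\frac{4\tau}{1+4\kappa\eta}\ge3\tau .$$
So $\mathbb Ef\ge\tau$, and the left side of (14) is at most $-m'\le-G_2$.

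**Case $\mathbb Ep<4\tau$.** Put $w=\rho\tau$. Since $f\ge(p-\tau)-2\gamma(p-\tau)^2$, the left side of (14) is at most
$$-F+2\eta\,\mathbb E(\rho p-w)^2/w .$$
It suffices to show that $\mathbb E(\rho p-w)^2\le102\kappa w(\Delta+1)$, because $\Delta+1=F+s$ and $204\kappa\eta\le1/2$. Note that
$$|m_t-w|=\big|\mathbb E[\varepsilon'^\top(\varepsilon'-\sigma g)]\big|\le\sqrt{m_t\Delta}.$$

If $\Delta>m_t/4$, then $w\le6\Delta$. By (1), $\mathbb E(\rho p-w)^2\le17\kappa w^2\le102\kappa w\Delta$.

If $\Delta\le m_t/4$, then $w\ge m_t/2$. Write
$$\rho p-w=(\sigma g-\varepsilon')^\top(\sigma g+\varepsilon')+(\|\varepsilon'\|^2-m_t)+(m_t-w).$$
By (1), the first term has $L^2$ norm at most $\sqrt{\kappa\Delta}\,(\sqrt\Delta+2\sqrt{m_t})\le2.5\sqrt{\kappa m_t\Delta}$. By independence of the noise entries, the second has $L^2$ norm at most $\sqrt{\kappa m_t}$. Therefore
$$\mathbb E(\rho p-w)^2\le\kappa m_t(3.5\sqrt\Delta+1)^2\le27\kappa w(\Delta+1).$$
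This proves (14).

### C.4 Summing over Tasks

Let $\Phi_t=\Psi(S_t)+\psi(v_t)$. By (12), (13) and (14),
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le-\frac\eta2(G_1+G_2)+241\eta^2\kappa^2(1+s_t)^2 .$$
We have
$$\Psi(S)=1+\operatorname{tr}(\hat\Sigma^{-1}\Sigma)+\|\alpha-\hat\alpha\|^2_{\hat\Sigma^{-1}}+\log\det\hat\Sigma,$$
and $\psi(v_{\max})-\psi(\sigma^2)\le m\log(v_{\max}/v_{\min})$. With (3), this gives $\Phi_t\ge\Phi_1-\Gamma$ surely. In particular, each $\Phi_t$ is integrable by induction. Telescoping yields $\sum_t\mathbb E[G_1+G_2]\le\mathcal B$. Now (4) and (5) follow from (9) and (10).

If $v\equiv\sigma^2$, then $\rho=1$ and the right side of (12) is at most $-F+37\eta\kappa^2s^2$. Telescoping $\Psi$ alone gives $\sum_t\mathbb EF\le\mathcal B$. By (7), $X(\mu-\theta)=\varepsilon-\sigma^2g$, so (11) gives (6). ∎

## D Proof for Arbitrary Task Distributions

We apply Lemma 3.1 with a robust scatter matrix (Maronna, 1976) in place of the second moment. Discarding a few tasks of high leverage follows the idea of Dunagan & Vempala (2004). Both devices appear only in the analysis.

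### D.1 The Comparator

Let $s=r+1$ and $\vartheta=(P\theta,1)$. This vector lies in the $s$-dimensional space $\mathcal V=\operatorname{range}(P)\oplus\mathbb R$. Put
$$\nu=\frac1{64\eta}=\frac{2s}\delta,\qquad\zeta=\frac1{4+5mb^2/v},\qquad D=\zeta\operatorname{diag}(b^2P,1).$$
Over positive definite operators $Z$ on $\mathcal V$, minimize
$$\log\det Z+\operatorname{tr}(Z^{-1}D)+\nu\,\mathbb E\log\big(1+\vartheta^\top Z^{-1}\vartheta/\nu\big).$$
The sum of the first two terms has compact sublevel sets, and the third term is continuous and nonnegative. So a minimizer exists. Write it as $LL^\top$ with $L\in\mathbb R^{(d+1)\times s}$. Define $w$ by $\vartheta=Lw$, and let $u=(1+\|w\|^2/\nu)^{-1}$. Stationarity gives
$$LL^\top=D+\mathbb E[u\vartheta\vartheta^\top],\qquad\text{hence}\qquad\mathbb E[u\|w\|^2]\le s .$$
Since $1-u=u\|w\|^2/\nu$, we get $\mathbb E[1-u]\le\delta/2$. The set $\mathcal G=\{\theta:u\ge1/2\}$ thus has probability at least $1-\delta$.

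The first two terms of the objective sum to at least $\log\det D+s$. Comparing with the value at $Z=D/\zeta$ gives
$$\nu\,\mathbb E\log(1/u)\le s\log(1/\zeta)+2\lesssim r\Lambda. \tag{15}$$

Let $e=(0,1)=\vartheta-(P\theta,0)$ and $\bar P=\operatorname{diag}(P,0)$. Then $ee^\top\preceq2\vartheta\vartheta^\top+2\|\theta\|^2\bar P$. Multiply by $u$, take expectations and use $\mathbb Eu\ge1/2$. This gives
$$D\preceq4\zeta\,\mathbb E[u\vartheta\vartheta^\top]+5\zeta b^2\bar P. \tag{16}$$

### D.2 One Step

Fix a task and condition on the past. Let
$$Q=K^{-1/2}BK^{-1/2}=\big((1-\eta)K+\eta vJ\big)^{-1}.$$
Since $Q^{-1}\succeq vJ$, we have $JQJ\preceq J/v$. Write $\bar\theta=(\theta,1)$ and put
$$a=\mathbb E\big[u\|\bar X\vartheta\|_Q^2\big],\qquad\beta=\|\bar X\bar\theta\|_Q^2,\qquad\omega=\mathbb E\|X(I-P)\theta\|^2/v .$$
Then $\mathbb E\|\bar X(\bar\theta-\vartheta)\|_Q^2\le\omega$, and so $\mathbb E[u\beta]\le2a+2\omega$.

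Apply (2) with $\xi=8uw$. This vector is independent of the noise and satisfies $\mathbb E\|\xi\|^2\le64s$ and $\|\xi\|^2\le u/\eta$. We bound the terms of (2) in turn. By (16) and the choice of $\zeta$,
$$\operatorname{tr}(V^\top BV)=a+\operatorname{tr}(\bar X^\top Q\bar XD)\le2a+1 .$$
Splitting $\bar\theta=\vartheta+(\bar\theta-\vartheta)$,
$$-2\,\mathbb E[\xi^\top V^\top Bz]=-16\,\mathbb E\big[u(\bar X\vartheta)^\top Q\bar X\bar\theta\big]\le-8a+8\omega .$$
The noise part of $z$ has covariance at most $N$. Hence $\mathbb E[q\mid\theta]\le\eta\beta+\bar q$, where $\bar q=\eta\operatorname{tr}(ABN)$. It follows that
$$\mathbb E[q\|\xi\|^2]\le\mathbb E[u\beta]+64s\bar q .$$
By Jensen's inequality and $1+\eta\beta+\bar q\le(1+\eta u\beta)(1+\bar q)/u$,
$$\frac{\mathbb E\log(1+q)}\eta\le\mathbb E[u\beta]+64\nu\,\mathbb E\log\frac1u+\frac{\log(1+\bar q)}\eta .$$
By (8) with $x=64\eta s\le1/2$,
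$$64s\bar q+\frac{\log(1+\bar q)}\eta-\operatorname{tr}A\le\operatorname{tr}(ABN-A)+32s\le-\tfrac12\operatorname{tr}A^2+32s,$$
where we used $ABN-A=-(1-\eta)A^2B$.

Add these bounds, and use (15) and $3\,\mathbb E[u\beta]\le6a+6\omega$. For a universal constant $c_1$,
$$\frac{\mathbb E\Psi(S_+)-\Psi(S)}\eta\le-\mathbb E[u\beta]-\tfrac12\operatorname{tr}A^2+14\omega+c_1r\Lambda. \tag{17}$$

### D.3 The Risk

Let $H=I-vC^{-1}$. The spectrum of $A$ is that of $H$ together with an extra eigenvalue $1$, so $\operatorname{tr}H^2\le\operatorname{tr}A^2$. By (7),
$$X(\mu-\theta)=-vC^{-1}X(\theta-\hat\alpha)+H\varepsilon .$$
The first term has squared norm $v\|K^{-1/2}\bar X\bar\theta\|_N^2\le v\beta$. Hence
$$\mathbb E\big[\|X(\mu-\theta)\|^2\mid\theta\big]\le v(\beta+\operatorname{tr}A^2).$$

Let $E_j=\hat Y_j-\theta^\top x_j$. Again by (7), $x_j^\top(\mu-\theta)=(1-H_{jj})E_j+H_{jj}\varepsilon_j$, and $\varepsilon_j$ is independent of $(E_j,\theta)$. For all $y\ge0$ and all real $h$ we have $\min\{1,y\}\le2((1-h)^2y+h^2)$. Therefore
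$$\sum_j\mathbb E\big[\min\{1,E_j^2/v\}\mid\theta\big]\le2\beta+4\operatorname{tr}A^2 .$$
Multiply by $\mathbb I\{\theta\in\mathcal G\}\le\min\{1,2u\}$ and take expectations. The result is at most $8\big(\mathbb E[u\beta]+\frac12\operatorname{tr}A^2\big)$.

It remains to sum (17) over the tasks. We have $\operatorname{tr}(S_1^{-1}LL^\top)\le s+2$, so (3) gives
$$\Psi(S_1)-\Psi(S_{n+1})\le s+2+\Gamma_0\lesssim d\Lambda .$$
The total loss is thus at most a constant times $d\Lambda/\eta+nr\Lambda+nm\mathcal A_P/v$. Dividing by $nm$ proves Theorem 5.1. ∎
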